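# Quantum processes as sums over causal orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process matrices describe quantum laboratories that need not stand in a definite causal order. Some, such as the quantum switch, are superpositions of ordinary causal models, and Costa and Shrapnel asked whether more general ones can be understood in this way. Here it is shown that every finite-dimensional process matrix for $n$ laboratories is, after purification, a sum of $n!$ causally ordered amplitudes, each given by a circuit with memory and a final filter. Every such process can therefore be heralded from one quantum switch with probability $1/(n!)^2$. It can also be heralded by a circuit with quantum control of causal order with probability $1/n!$. These numbers do not depend on the dimensions of the systems. The total weight $n!$ and the probability $1/n!$ are optimal over processes with a global past and future. The decomposition also imposes definite order on large systems. Frequencies recorded for many independently chosen settings are, except with exponentially small probability, close to those of a classical causal model with a fixed order. For mutually non-signalling sectors of the same laboratories, the squared distances from mixtures of ordered processes add up to at most $\ln n!$.

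## I. Introduction

### A. Why superpose causal structures

A quantum causal model, as introduced by Costa and Shrapnel [1], consists of local laboratories joined by channels along a directed acyclic graph (DAG). Such models form only part of the set of process matrices [2], which contains everything that gives normalised probabilities for arbitrary local operations. That definition is a consistency condition. It offers no mechanism by which a general process could arise.

One mechanism is superposition. If a quantum system selects the DAG, the amplitudes of different causal structures can interfere, as they do in the quantum switch [3, 4]. Section VI of Ref. [1] asks whether more general processes admit a similar description, and gives a reason for doubt: controlled DAGs never violate causal inequalities [5, 6], while some process matrices do. The same limitation holds for the larger class of quantum circuits with quantum control of causal order (QC-QCs) [7].

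Later work has treated special cases. Unitary processes with two laboratories are direct sums of ordered ones [8, 9]. A superposition of two differently ordered Markovian unitary processes with equal local dimensions is never valid [10]. Deterministic superpositions of fixed orders have been characterised as a subclass of QC-QCs [11].

Any process can also be *heralded* by an ordinary circuit, meaning that it is obtained conditionally on the outcome of a final measurement [12–14]. The known success probabilities, however, decay with the dimension. In Ref. [14] the probability is the inverse of the total input dimension times the largest eigenvalue of the process matrix. These constructions leave open whether larger laboratories can depart ever further from causal order.

This bears on a second problem, which is why macroscopic causal order appears definite. Decoherence accounts for it in the case of two laboratories [2]. With three, there are fully classical processes that violate causal inequalities [15].

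### B. This work

Here the question of Ref. [1] is answered for all finite-dimensional process matrices, with latent laboratories and a final filter allowed in each causal structure. One amplitude for each ordering of the laboratories always suffices (Theorem 3). The quantum switch is consequently universal among heralded processes, at a cost that depends only on the number of laboratories (Theorem 4). The worst-case weight of the superposition and the worst-case heralding probability for QC-QCs are determined exactly. A classical mixture of orders achieves no dimension-independent probability (Theorem 5).

The same construction gives a route to definite order that does not use decoherence. Every process-matrix correlation is bounded by a sum of $n!$ classical ordered correlations (Theorem 6). This factor is negligible for large laboratories, which yields a law of large numbers for causal order (Theorem 7) and a monogamy inequality for non-signalling sectors (Theorem 8).

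Several earlier results are related. The linear constraints in Lemma 1 are from Ref. [5], and the passage from positive matrices to circuits follows the purification method of Refs. [7, 16, 17]. The new step is a positive combination of those constraints, weighted by derangement numbers. A classical relative, in dual form, is due to Holden and Kalai [18], who convert nearly perfect sub-non-signalling strategies into non-signalling ones with a loss depending only on the number of players. For bilinear forms, a splitting into two ordered parts is the content of the operator-space Grothendieck theorem [19].

Dimension-independent bounds on violations of causal inequalities were derived by a different method in Ref. [20]. Tensor products of processes are known to be invalid in general [21], and a de Finetti theorem for exchangeable processes is available [22]. Theorem 8 is quantitative and requires neither a product structure nor exchangeability. The emergence of order has also been studied by redefining the subsystems that make up the laboratories [23]. Here the laboratories stay fixed.

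Section II fixes the definitions, and Sec. III presents the decomposition and its optimality. The macroscopic limit is treated in Sec. IV and causal cycles in Sec. V. The longer proofs are in the appendices.

## II. Processes and causal structures

### A. Process matrices

All Hilbert spaces are finite-dimensional, and each is denoted by the same letter as its system. The notations $[\psi]=|\psi\rangle\langle\psi|$ and $|K\rangle\!\rangle=\sum_i|i\rangle\otimes K|i\rangle$ are used throughout.

The laboratories are $L_j=I_j\otimes O_j$, with $j\in\mathcal N=\{1,\dots,n\}$, and $L_T=\bigotimes_{j\in T}L_j$. There may also be a global past $P$, which has only an output, and a global future $F$, which has only an input. These are not counted in $n$.

With the conventions of Ref. [1], an event with Kraus operator $K$ is represented by $|K^*\rangle\!\rangle\langle\!\langle K^*|$. A channel in $L_j$ is a matrix $M_j\ge0$ with $\operatorname{tr}_{O_j}M_j=\mathbb 1^{I_j}$. A *process matrix* is a matrix $W\ge0$ on $P\otimes L_{\mathcal N}\otimes F$ such that

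$$
\operatorname{tr}_{L_{\mathcal N}F}\big[(M_1\otimes\dots\otimes M_n)\,W\big]=\mathbb 1^P \tag{1}
$$

for all channels $M_j$. A *purification* is a vector $|w\rangle$ with an additional factor $E$ such that $W=\operatorname{tr}_E[w]$.

Any vector $|v\rangle$ in $P\otimes L_{\mathcal N}\otimes F\otimes E$ is equivalent to a multilinear map. It sends Kraus operators $K_j:I_j\to O_j$ to the operator $v(K):P\to F\otimes E$ defined by

$$
|v(K)\rangle\!\rangle=\big(\langle\!\langle K_1^*|\otimes\dots\otimes\langle\!\langle K_n^*|\big)|v\rangle .
$$

### B. Ordered amplitudes

An *order* is a list $\sigma=(\sigma_1,\dots,\sigma_n)$ of all the laboratories.

**Definition 1 (DAG amplitude).** A vector $|v\rangle$ is a *DAG amplitude* with order $\sigma$ if

$$
v(K)=C_n\,(K_{\sigma_n}\otimes\mathbb 1)\,C_{n-1}\cdots C_1\,(K_{\sigma_1}\otimes\mathbb 1)\,C_0 , \tag{2}
$$

where the $C_t$ are contractions and the identities act on memory systems. It is *normalised* if the $C_t$ are isometries. A process matrix is *ordered* if it has a normalised DAG amplitude as a purification.

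Ordered processes are quantum combs [16, 17]. In the terminology of Ref. [1] they have a Markovian causal explanation, with the $C_t$ performed in latent laboratories.

Every DAG amplitude is a normalised one followed by a single contraction, or *filter*, on its final system. To see this, complete each $C_t$ to an isometry by sending the rejected part to an extra block of the memory, and project that block out at the end.

### C. Quantum control

Given amplitudes $|v_G\rangle$, the controlled structure of Ref. [1] has the vector $\sum_G|G\rangle|G\rangle|v_G\rangle$. If the control is prepared in $\sum_G\psi_G|G\rangle$ and later found in $\sum_G\varphi_G|G\rangle$, the remaining systems are described by $\sum_G\varphi_G^*\psi_G|v_G\rangle$.

**Definition 2 (weight).** The *weight* $s(W)$ is the infimum of $\sum_G|c_G|$ over all finite decompositions $|w\rangle=\sum_Gc_G|v_G\rangle$ of a purification of $W$ into DAG amplitudes.

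The coefficients $\varphi_G^*\psi_G$ have absolute sum at most one, and every list with absolute sum one can be obtained. The best heralding probability in this scheme is therefore $1/s(W)^2$.

The *quantum switch* is the controlled structure in which a single target system visits the laboratories in each possible order:

$$
w_{\rm sw}(K)=\sum_\sigma[\sigma]\otimes K_{\sigma_n}\cdots K_{\sigma_1}. \tag{3}
$$

In a QC-QC, the next laboratory is chosen coherently while the process runs. By the characterisation in Ref. [7], a matrix $W'\ge0$ describes a QC-QC exactly when there are matrices $Q_{T,j}\ge0$ on $P\otimes L_T\otimes I_j$, for $j\notin T$, with the following property. Setting $Q_\varnothing=\mathbb 1^P$ and $Q_T=\sum_{j\in T}Q_{T\setminus j,j}\otimes\mathbb 1^{O_j}$ for $T\neq\varnothing$, one has

$$
\sum_{j\notin T}\operatorname{tr}_{I_j}Q_{T,j}=Q_T\quad(T\neq\mathcal N),\qquad \operatorname{tr}_FW'=Q_{\mathcal N}. \tag{4}
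$$

The same reference shows that every splitting of such a $W'$ into positive terms is realised by a QC-QC with a final measurement. Thus $W$ is heralded by a QC-QC with probability $p$ exactly when $pW\le W'$ for some QC-QC $W'$. By Eq. (1), this probability does not depend on the local operations.

## III. Sum over causal orders

### A. Erasing outputs

Fix a process matrix $W$. For $T\subseteq\mathcal N$, let

$$
\Omega_T=\frac{\operatorname{tr}_{L_{\mathcal N\setminus T}F}W}{\prod_{j\notin T}d_{O_j}}
$$

be the reduced process obtained when the other laboratories perform maximally noisy channels. In particular, $\Omega_\varnothing=\mathbb 1^P$ and $\Omega_{\mathcal N}=\operatorname{tr}_FW$.

The output of laboratory $j$ is erased by the map

$$
D_jX=\operatorname{tr}_{O_j}X\otimes\mathbb 1^{O_j}/d_{O_j}.
$$

These maps are completely positive, self-adjoint and mutually commuting. Write $D_R=\prod_{j\in R}D_j$. The following constraint is known [5], and a proof is included for completeness.

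**Lemma 1.** *For every non-empty $T\subseteq\mathcal N$,*

$$
\sum_{R\subseteq T}(-1)^{|R|}D_R\,\Omega_T=0. \tag{5}
$$

*Proof.* Let $H_j$ be Hermitian on $L_j$. The matrix $H_j-D_jH_j$ has zero partial trace over $O_j$, so adding a small multiple of it to the channel $\mathbb 1/d_{O_j}$ gives another channel. It is therefore proportional to a difference of two channels. Equation (1) and multilinearity then give

$$
\operatorname{tr}_{L_T}\Big[\bigotimes_{j\in T}(H_j-D_jH_j)\,\Omega_T\Big]=0 .
$$

The $D_j$ are self-adjoint, and the products $\bigotimes_jH_j$ span all matrices on $L_T$. Hence $\prod_{j\in T}(\mathrm{id}-D_j)\,\Omega_T=0$, which is Eq. (5). ∎

The alternating signs prevent a direct causal reading of Eq. (5). They can be absorbed using the number $\delta_r$ of permutations of $r$ objects without fixed points. These non-negative integers, $1,0,1,2,9,\dots$, satisfy

$$
\delta_0=1,\qquad \delta_r=r\,\delta_{r-1}+(-1)^r. \tag{6}
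$$

**Lemma 2.** *There are matrices $Y_T\ge0$ on $P\otimes L_T$ and $X_{T,j}\ge0$ on $P\otimes L_T\otimes I_j$, for $j\notin T$, such that*

$$
Y_\varnothing=\mathbb 1^P,\qquad Y_{\mathcal N}\ge\operatorname{tr}_FW, \tag{7}
$$

$$
\operatorname{tr}_{I_j}X_{T,j}=Y_T\quad\text{for every }j\notin T, \tag{8}
$$

$$
Y_T=\sum_{j\in T}X_{T\setminus j,j}\otimes\mathbb 1^{O_j}\quad\text{for every }T\neq\varnothing. \tag{9}
$$

*Proof.* For $j\notin T$, put $\Omega_{T,j}=\operatorname{tr}_{O_j}\Omega_{T\cup j}/d_{O_j}$. Then $\operatorname{tr}_{I_j}\Omega_{T,j}=\Omega_T$ and $\Omega_{T,j}\otimes\mathbb 1^{O_j}=D_j\Omega_{T\cup j}$. Define

$$
Y_T=\sum_{R\subseteq T}\delta_{|R|}\,D_R\Omega_T,\qquad X_{T,j}=\sum_{R\subseteq T}\delta_{|R|}\,D_R\Omega_{T,j}. \tag{10}
$$

All terms are positive, and the term $R=\varnothing$ gives Eq. (7). Equation (8) holds term by term. Finally, for $T\neq\varnothing$,

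$$
\begin{aligned}
\sum_{j\in T}X_{T\setminus j,j}\otimes\mathbb 1^{O_j}
&=\sum_{j\in T}\ \sum_{R\subseteq T\setminus j}\delta_{|R|}\,D_{R\cup j}\Omega_T\\
&=\sum_{\varnothing\neq R\subseteq T}|R|\,\delta_{|R|-1}\,D_R\Omega_T\\
&=\sum_{R\subseteq T}\big(\delta_{|R|}-(-1)^{|R|}\big)D_R\Omega_T=Y_T .
\end{aligned}
$$

The last line uses Eqs. (6) and (5). ∎

The matrix $Y_{\mathcal N}/n!$ has a simple meaning. It is the process obtained from $\operatorname{tr}_FW$ by drawing a uniformly random permutation of the laboratories and erasing the outputs of all those that it moves.

### B. Decomposition

Equation (8) says that, once the laboratories in $T$ have acted, any remaining laboratory can be visited next. Equation (9) says that the ways of arriving at $T$ add up. Purifying these relations gives the main result, which is proved in Appendix A.

**Theorem 3.** *Let $|w\rangle$ be a purification of a finite-dimensional process matrix for $n$ laboratories. There are normalised DAG amplitudes $|u_\sigma\rangle$, one for each order and all with the same final system, and a contraction $V$ from that system to $F\otimes E$, such that*

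$$
|w\rangle=\sum_\sigma V|u_\sigma\rangle . \tag{11}
$$

*In particular, $s(W)\le n!$.*

The Cauchy–Schwarz inequality gives $[w]\le n!\sum_\sigma[Vu_\sigma]$. Completing the operation $\rho\mapsto\operatorname{tr}_E(V\rho V^\dagger)$ to a channel, one obtains ordered process matrices $W_\sigma$ with

$$
W\le n!\sum_\sigma W_\sigma . \tag{12}
$$

The generalised robustness of causal nonseparability [5] is therefore at most $(n!)^2-1$ in every dimension.

**Theorem 4.** *Every finite-dimensional process matrix for $n$ laboratories can be heralded*

*(a) by a QC-QC, with probability $1/n!$;*

*(b) from one use of the $n$-laboratory quantum switch with a sufficiently large target, with probability $1/(n!)^2$. Each laboratory applies fixed channels, linked by a local memory, before and after its operation. The control is prepared and detected in the uniform superposition, and the target is filtered at the end.*

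*Proof.* (a) Put $Q_{T,j}=\frac{(n-|T|-1)!}{n!}X_{T,j}$. Equation (9) gives $Q_T=\frac{(n-|T|)!}{n!}Y_T$, and Eq. (8) then gives the first condition in Eq. (4). By Eq. (7), the matrix

$$
W'=\frac1{n!}\Big(W+(Y_{\mathcal N}-\operatorname{tr}_FW)\otimes[0]^F\Big)
$$

satisfies $W'\ge W/n!$ and $\operatorname{tr}_FW'=Q_{\mathcal N}$. Part (b) is proved in Appendix A. ∎

In part (b), the superposed causal structures are chains of identity channels, which is the example considered in Ref. [1]. The herald cannot be removed in general, because QC-QCs do not violate causal inequalities [7].

### C. Examples

Write $\Omega=\operatorname{tr}_FW$. For two laboratories, Eq. (9) with $T=\mathcal N$ is the familiar constraint

$$
\Omega+D_1D_2\Omega=D_1\Omega+D_2\Omega .
$$

The two terms on the right are ordered, while $D_1D_2\Omega$ allows no signalling between the laboratories.

For three laboratories, the equation reads

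$$
\Omega+\sum_{i<j}D_iD_j\Omega+2D_1D_2D_3\Omega=\sum_{j=1}^3\big(D_j\Omega+D_1D_2D_3\Omega\big).
$$

In the $j$-th bracket, laboratory $j$ comes last. The bracket need not be a mixture of ordered processes, since $j$ may observe interference between the two orders of the other laboratories. It does have a purification that is a sum of two ordered amplitudes, which accounts for the six terms in Eq. (11).

### D. Optimality

The following theorem is proved in Appendix B.

**Theorem 5.** *Let $n\ge2$ and $d\ge2$.*

*(a) The quantum switch with a $d$-dimensional target has weight at least $n!\big/\big(1+\frac{n!-1}{d}\big)$.*

*(b) A probabilistic mixture of ordered circuits with final filters heralds this switch with probability at most $1/d^2$.*

*(c) There is a process matrix for $n$ laboratories, with a global past, that no QC-QC heralds with probability greater than $\big(1+\frac{n-1}{d}\big)^n\big/n!$.*

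Let $d\to\infty$. Over all processes with $n$ laboratories and a global past and future, the supremum of the weight is then exactly $n!$. The infimum of the best QC-QC heralding probability is exactly $1/n!$. Part (b) shows that a classical random choice of order cannot replace the superposition.

## IV. Macroscopic limit

In this section $P$ and $F$ are trivial. If present, they can be counted among the laboratories.

### A. Correlations

Let laboratory $j$ receive a setting $x_j$ and perform an instrument $\{M_{a_j|x_j}\}$ with outcome $a_j$. The resulting correlation is $p(a|x)=\operatorname{tr}\big[\big(\bigotimes_jM_{a_j|x_j}\big)W\big]$.

A correlation is *ordered*, with order $\sigma$, if it has the form

$$
q_\sigma(a|x)=\prod_{t=1}^n q\big(a_{\sigma_t}\,\big|\,x_{\sigma_t},\,(x_{\sigma_s},a_{\sigma_s})_{s<t}\big). \tag{13}
$$

This is the classical causal Markov condition for a complete DAG.

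**Theorem 6.** *For every correlation $p$ generated by a finite-dimensional process matrix, there are ordered correlations $q_\sigma$, one for each order, such that*

$$
p(a|x)\le\sum_\sigma q_\sigma(a|x)\quad\text{for all }a,x. \tag{14}
$$

*Proof.* Write $M_T=\bigotimes_{j\in T}M_{a_j|x_j}$, and define the non-negative functions

$$
y_T=\operatorname{tr}[M_TY_T],\qquad z_{T,j}=\operatorname{tr}\big[M_{T\cup j}\,(X_{T,j}\otimes\mathbb 1^{O_j})\big].
$$

They depend only on the settings and outcomes in $T$ and in $T\cup j$, respectively.

Equation (8) gives $\sum_{a_j}z_{T,j}=y_T$. Hence $z_{T,j}=q_{T,j}\,y_T$ for a conditional distribution $q_{T,j}(a_j|x_j,x_T,a_T)$, chosen arbitrarily where $y_T=0$. Equation (9) becomes

$$
y_T=\sum_{j\in T}q_{T\setminus j,j}\;y_{T\setminus j}.
$$

Iterating from $y_\varnothing=1$ expresses $y_{\mathcal N}$ as a sum of one product of the form (13) for each order. By Eq. (7), $p\le y_{\mathcal N}$. ∎

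A causal inequality with non-negative coefficients can thus be violated by a factor of at most $n!$, for any dimensions and any numbers of settings and outcomes. For Bell inequalities, in contrast, the ratio between quantum and classical values is unbounded already for two parties [24].

### B. Frequencies

Suppose that each laboratory is large. Laboratory $j$ receives a string of $k$ settings and returns a string of $k$ outcomes, with letters in fixed finite alphabets. All $nk$ settings are independent, and those of laboratory $j$ have distribution $\mu_j$. The process matrix is arbitrary and is used once. Each instrument may depend on the whole local string.

Collect the $r$-th setting and outcome of every laboratory in a row. Let $M$ be the number of possible rows, and let $\hat f$ be the frequency distribution of the $k$ observed rows. For a distribution $f$ on rows, define

$$
\Delta(f)=\min_{\sigma,\,q_\sigma}H\Big(f\,\Big\|\,q_\sigma(a|x)\prod_j\mu_j(x_j)\Big),
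$$

where $H(\cdot\|\cdot)$ is the relative entropy and $q_\sigma$ ranges over ordered correlations for a single row.

**Theorem 7.** *In this setting, $\Pr[\hat f=f]\le n!\,e^{-k\Delta(f)}$ for every $f$. Consequently, for every $\eta>0$,*

$$
\Pr[\Delta(\hat f)\ge\eta]\le n!\,(k+1)^Me^{-k\eta}. \tag{15}
$$

*Proof.* Apply Theorem 6 to the strings. It then suffices to prove $\Pr[\hat f=f]\le e^{-k\Delta(f)}$ when the strings follow an ordered correlation. Relabel the laboratories so that its order is $(1,\dots,n)$.

Let $h_t$ be the part of a row belonging to the laboratories before $t$. Condition on the strings of those laboratories, assuming that their frequencies agree with $f$. The settings of laboratory $t$ are still independent with distribution $\mu_t$.

For $\hat f=f$ to hold, the $kf(h_t)$ settings in rows with a given value of $h_t$ must have frequencies $f(x_t|h_t)$. Now $m$ independent samples from $\mu$ have frequencies $\nu$ with probability at most $e^{-mH(\nu\|\mu)}$ [25, Ch. 11]. Multiplying over $h_t$ and $t$ gives

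$$
\Pr[\hat f=f]\le\exp\Big[-k\sum_t\sum_{h_t}f(h_t)\,H\big(f(x_t|h_t)\,\big\|\,\mu_t\big)\Big].
$$

By the chain rule, the double sum is the relative entropy from $f$ to $\prod_t\mu_t(x_t)f(a_t|x_t,h_t)$. It is therefore at least $\Delta(f)$. Equation (15) follows because there are at most $(k+1)^M$ frequency distributions. ∎

The frequencies in a single run thus approach those of one classical causal model, although the model and its order may vary between runs. The exponent cannot be improved: $k$ independent samples from the minimising model produce any attainable $f$ with probability at least $(k+1)^{-M}e^{-k\Delta(f)}$ [25].

### C. Monogamy

There is also a version for quantum systems. Suppose that every laboratory splits into $k$ parts, $L_j=\bigotimes_{r=1}^kL_j^r$, and call the parts with a given $r$ a *sector*. The matrix $W$ is a process for the $n$ full laboratories, so each laboratory may act jointly on its parts.

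**Definition 3 (non-signalling sectors).** The sectors are *mutually non-signalling* if, for each $r$, the reduced process $W_r$ of sector $r$ is the same for all choices of channels in the parts $L_j^{r'}$ with $r'\neq r$.

A *test* is a pair of positive matrices $(S,\bar S)$ whose sum is an affine combination of products of local channels. Local instruments followed by a yes-or-no decision give an example. Define

$$
\varepsilon(W)=\max_{(S,\bar S)}\Big(\operatorname{tr}[SW]-\max_{W'\text{ ordered}}\operatorname{tr}[SW']\Big). \tag{16}
$$

By the minimax theorem, this is the distance, as measured by tests, from $W$ to the mixtures of ordered processes.

It vanishes only on those mixtures. Indeed, any other $W$ is separated from them by a Hermitian matrix. All processes have the same trace, so this matrix can be shifted and rescaled to satisfy $0\le S\le\mathbb 1/\prod_jd_{O_j}$, which makes it part of a test.

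The following theorem is proved in Appendix C.

**Theorem 8.** *For any finite-dimensional process matrix on $n$ laboratories with $k$ mutually non-signalling sectors,*

$$
\sum_{r=1}^k\varepsilon(W_r)^2\le\ln n!\,. \tag{17}
$$

**Corollary 9.** *If $k$ mutually non-signalling sectors have the same reduced process $W_0$, then $\varepsilon(W_0)\le\sqrt{(\ln n!)/k}$. A process can be shared in this way for every $k$ if and only if it is a mixture of ordered processes.*

*Proof.* The bound and the 'only if' part follow from Eq. (17). Conversely, let $W_0=\sum_Gp_GW_G$ with each $W_G$ ordered. Then each $W_G^{\otimes k}$ is ordered, and $\sum_Gp_GW_G^{\otimes k}$ has the required sectors. ∎

Reference [1] interprets mixtures of DAGs as causal structures that are objective but unknown. With latent laboratories allowed, Corollary 9 gives this an operational meaning. They are exactly the processes that arbitrarily many sectors of the same laboratories can share without signalling to one another.

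## V. Cyclic causal structures

The decomposition also clarifies the relation between indefinite order and causal cycles, another issue raised in Ref. [1].

In one direction, every process arises from a loop that carries only the label of an order. For $n\ge2$, let $\Pi$ permute the control states $|\sigma\rangle$ without fixed points. Follow the controlled structure $\sum_\sigma[\sigma]\otimes u_\sigma(K)$ by the isometry whose two orthogonal output blocks are

$$
\mathbb 1\otimes V\qquad\text{and}\qquad\Pi\otimes\sqrt{\mathbb 1-V^\dagger V}.
$$

Now close the control wire by taking the partial trace over it. The second block vanishes, and the first gives $w(K)$ with no renormalisation. In the general representation by post-selected closed time-like curves [12], the systems of the laboratories are sent backwards. Here a single system of dimension $n!$ is enough.

In the other direction, no process can carry long messages around a cycle. Give each laboratory on a directed cycle of length at least two an independent, uniformly random message with $m$ possible values, and ask it to guess its predecessor's message. In any order, the earliest laboratory on the cycle succeeds with probability $1/m$. By Theorem 6, all the guesses are correct with probability at most $n!/m$, whatever the dimensions.

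## VI. Conclusions

Every finite-dimensional process matrix is a superposition of filtered acyclic causal models with latent laboratories. Both the number of terms and their total weight are bounded by the number of orderings of the laboratories. A general process differs from a QC-QC by one conditioning event, whose worst-case probability is exactly $1/n!$ when a global past is allowed. Since this cost does not grow with the size of the laboratories, it has no effect on extensive statistics.

These results do not decide which processes can be realised without a herald. It also remains open whether the factor $n!$ can be approached in a device-independent causal inequality, as the examples in Theorem 5 rely on trusted quantum systems.

## Appendix A: Proof of Theorems 3 and 4(b)

The following standard fact is used [26]. Let $|a\rangle\in H\otimes A$ and $|b\rangle\in H\otimes B$ satisfy $\operatorname{tr}_B[b]\le\operatorname{tr}_A[a]$. Then $|b\rangle=(\mathbb 1\otimes V)|a\rangle$ for a contraction $V:A\to B$. If the marginals are equal and $\dim B\ge\dim A$, then $V$ can be chosen to be an isometry.

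Indeed, the assumption says that the linear map $\langle h|a\rangle\mapsto\langle h|b\rangle$, for $h\in H$, is well defined and does not increase norms. It can be extended by zero, or isometrically in the case of equality.

*Construction.* Spaces $E_T$ and purifications $|y_T\rangle\in P\otimes L_T\otimes E_T$ of the matrices $Y_T$ are built by induction on $|T|$. Let $E_\varnothing$ be a copy of $P$, and let $|y_\varnothing\rangle=|\mathbb 1\rangle\!\rangle$.

Given $|y_T\rangle$ and $j\notin T$, choose a purification $|x_{T,j}\rangle$ of $X_{T,j}$ whose purifying space $E_{T,j}$ has dimension at least $\dim E_T$. By Eq. (8), this vector also purifies $Y_T$, with purifying space $I_j\otimes E_{T,j}$. Hence

$$
|x_{T,j}\rangle=V_{T,j}|y_T\rangle
$$

for an isometry $V_{T,j}:E_T\to I_j\otimes E_{T,j}$.

For non-empty $T$, let $O_j'$ be a copy of $O_j$ and set

$$
E_T=\bigoplus_{j\in T}O_j'\otimes E_{T\setminus j,j},\qquad
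|y_T\rangle=\sum_{j\in T}J_{T,j}\Big(|x_{T\setminus j,j}\rangle\otimes|\mathbb 1\rangle\!\rangle^{O_jO_j'}\Big).
$$

Here $J_{T,j}$ is the inclusion of the $j$-th summand. The summands are orthogonal, so Eq. (9) shows that $|y_T\rangle$ purifies $Y_T$. This completes the induction.

*Proof of Theorem 3.* For $|\xi\rangle\in I_j$, one has $\langle\!\langle K_j^*|\big(|\xi\rangle\otimes|\mathbb 1\rangle\!\rangle^{O_jO_j'}\big)=K_j|\xi\rangle$, as a vector in $O_j'$. The multilinear maps of the vectors $|y_T\rangle$ therefore satisfy

$$
y_\varnothing(K)=\mathbb 1,\qquad y_T(K)=\sum_{j\in T}J_{T,j}\,(K_j\otimes\mathbb 1)\,V_{T\setminus j,j}\;y_{T\setminus j}(K).
$$

Expanding this recursion gives $y_{\mathcal N}(K)=\sum_\sigma u_\sigma(K)$, where

$$
u_\sigma(K)=\prod_{t=1}^{n}J_{T_t,\sigma_t}\,(K_{\sigma_t}\otimes\mathbb 1)\,V_{T_{t-1},\sigma_t},\qquad T_t=\{\sigma_1,\dots,\sigma_t\}, \tag{A1}
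$$

and factors with larger $t$ stand to the left. All the fixed operators are isometries, so $|u_\sigma\rangle$ is a normalised DAG amplitude with order $\sigma$ and final system $E_{\mathcal N}$.

Finally, $|w\rangle$ purifies $\operatorname{tr}_FW\le Y_{\mathcal N}$, with purifying space $F\otimes E$. There is therefore a contraction $V:E_{\mathcal N}\to F\otimes E$ with $|w\rangle=V|y_{\mathcal N}\rangle$. ∎

*Proof of Theorem 4(b).* Take the target of the switch to be $H=\bigoplus_TE_T$. Give laboratory $j$ the local memory $Z_j=\bigoplus_{T\not\ni j}E_{T,j}$.

Let $\alpha_j:H\to I_j\otimes Z_j$ act as $V_{T,j}$ on $E_T$ when $j\notin T$, and as zero on the other summands. This is a partial isometry. Complete it to a channel by adding Kraus operators that vanish on $\bigoplus_{T\not\ni j}E_T$. Let $\beta_j:O_j\otimes Z_j\to H$ be the isometry that acts as $J_{T\cup j,j}$ on $O_j\otimes E_{T,j}$.

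Laboratory $j$ applies the completed channel, then its own operation, then $\beta_j$. The system from $P$ enters the switch in the summand $E_\varnothing$.

In each branch of Eq. (3), the target reaches laboratory $j$ in the summand $E_T$, where $T$ is the set of laboratories already visited. Since $j\notin T$, the added Kraus operators never contribute. The ordered product of the operators $\beta_j(K_j\otimes\mathbb 1)\alpha_j$ in branch $\sigma$ is then Eq. (A1).

Preparing and detecting the control in the uniform superposition gives $\frac1{n!}\sum_\sigma u_\sigma(K)$. The filter $V$ turns this into $w(K)/n!$. After $E$ is discarded, the successful outcome is described by $W/(n!)^2$. ∎

## Appendix B: Proof of Theorem 5

Throughout, $\Phi=|\mathbb 1\rangle\!\rangle\langle\!\langle\mathbb 1|/d$ is the projector on the maximally entangled state of two $d$-dimensional systems.

*Part (a).* The vector of the switch is $|w_{\rm sw}\rangle=\sum_\tau|\tau\rangle|\tau\rangle|\phi_\tau\rangle$. Here $|\phi_\tau\rangle$ is a product of $n+1$ vectors $|\mathbb 1\rangle\!\rangle$, one for each wire of the chain with order $\tau$, so $\|\phi_\tau\|^2=d^{n+1}$. Every purification has the form $|w_{\rm sw}\rangle|e\rangle$ with $|e\rangle$ a unit vector.

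Let $|v\rangle$ be a DAG amplitude with order $\sigma$, and put $|v_\tau\rangle=\big(\langle\tau|\langle\tau|\langle e|\big)|v\rangle$. This is again a DAG amplitude with order $\sigma$, now with a $d$-dimensional past. Write it as $C|u\rangle$, where $|u\rangle$ is normalised and $C$ is a final filter. Then $\|u\|^2=d^{n+1}$, so

$$
|\langle\phi_\tau|v_\tau\rangle|\le d^{n+1}.
$$

If $\tau\neq\sigma$, there are consecutive laboratories $a=\tau_t$ and $b=\tau_{t+1}$ such that $b$ precedes $a$ in $\sigma$. In the circuit $u$, the system $I_b$ is emitted before $O_a$ is received. The marginal of $[u]$ on $O_a\otimes I_b$ is therefore $d^n\,\mathbb 1^{O_a}\otimes\rho^{I_b}$ for a state $\rho$.

It follows that $\|\Phi^{O_aI_b}u\|^2=d^{n-1}$. This projector fixes $|\phi_\tau\rangle$ and commutes with $C$, so

$$
|\langle\phi_\tau|v_\tau\rangle|\le d^{(n+1)/2}\,d^{(n-1)/2}=d^n\qquad(\tau\neq\sigma). \tag{B1}
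$$

Now suppose that $|w_{\rm sw}\rangle|e\rangle=\sum_Gc_G|v_G\rangle$. Taking the inner product with the left-hand side gives

$$
n!\,d^{n+1}\le\big(d^{n+1}+(n!-1)\,d^n\big)\sum_G|c_G| ,
$$

which proves (a).

*Part (b).* Suppose that $p\,[w_{\rm sw}]=\sum_Gq_G\operatorname{tr}_E[v_G]$, with probabilities $q_G>0$ and DAG amplitudes $|v_G\rangle$. The left-hand side has rank at most one. Hence $|v_G\rangle=\sqrt{p_G}\,|w_{\rm sw}\rangle|e_G\rangle$, with unit vectors $|e_G\rangle$ and $p=\sum_Gq_Gp_G$.

Apply Eq. (B1) with any $\tau$ different from the order of $|v_G\rangle$. This gives $\sqrt{p_G}\,d^{n+1}\le d^n$, and so $p\le1/d^2$.

*Part (c).* Let $I_j$ have basis $|1\rangle,\dots,|n\rangle$. Let $O_j=A_j\otimes B_j$ and $P=B_0$, where every $A_j$ and $B_j$ has dimension $d$. The future is trivial.

For a list $\tau=(\tau_1,\dots,\tau_t)$ of distinct laboratories, with $0\le t\le n$ and $\tau_0=0$, define the projector

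$$
\Phi_\tau=\prod_{s=1}^t\Phi^{B_{\tau_{s-1}}A_{\tau_s}} .
$$

Let $|\ell_\tau\rangle$ be the basis state of the inputs in which laboratory $\tau_s$ receives $s$ and every laboratory outside $\tau$ receives $t+1$. Put $\kappa=\big(1+\frac{n-1}d\big)^{-1}$, and write $\tau j$ for the list extended by $j$. The process is

$$
W=\sum_\tau[\ell_\tau]\otimes\Big(\kappa^{|\tau|}\Phi_\tau-\kappa^{|\tau|+1}\sum_{j\notin\tau}\Phi_{\tau j}\Big). \tag{B2}
$$

*Positivity.* As in port-based teleportation [27], the projectors $\Phi^{B_{\tau_t}A_j}$ for different $j$ are nearly orthogonal: the product of two of them has norm $1/d$. The norm of their sum equals the norm of the block matrix of their pairwise products. It is therefore at most $1+(n-1)/d=1/\kappa$. These projectors act on systems untouched by $\Phi_\tau$, so every bracket in Eq. (B2) is positive.

*Normalisation.* For channels $M_j$, the matrices $\rho_j(s)=\langle s|M_j|s\rangle$ are states on $O_j$. Define an operator on $P$ by

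$$
g(\tau)=\operatorname{tr}_{O_{\tau_1}\cdots O_{\tau_t}}\Big[\Big(\bigotimes_{s=1}^t\rho_{\tau_s}(s)\Big)\Phi_\tau\Big],
$$

where $\Phi_\tau$ is regarded as acting on $P$ and the outputs of the laboratories in $\tau$.

In Eq. (1), the term $[\ell_\tau]\otimes\Phi_\tau$ contributes $g(\tau)$. The term $[\ell_\tau]\otimes\Phi_{\tau j}$ contributes $g(\tau j)$, because laboratory $j$ receives $t+1$ and the outputs outside $\tau j$ are traced out. Every non-empty list is an extension $\tau j$ in exactly one way. The sum therefore telescopes to $g(\varnothing)=\mathbb 1^P$, and $W$ is a process matrix.

*The witness.* Let $\ell:T\to\{1,\dots,n\}$ be injective, and set $\ell(0)=0$. Let $\rho_\ell$ be the state of $P$ and the outputs in $T$ in which $B_iA_j$ is in the state $\Phi$ whenever $\ell(j)=\ell(i)+1$. All remaining factors are maximally mixed. Define

$$
S_T=\sum_{\ell\text{ injective}}[\ell]\otimes\rho_\ell ,
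$$

where $[\ell]$ acts on the inputs in $T$.

Tracing out the output of one laboratory turns $\rho_\ell$ into the state for the restricted labelling. Hence

$$
\operatorname{tr}_{O_j}S_{T\cup j}\le S_T\otimes\mathbb 1^{I_j}\qquad(j\notin T).
$$

For a QC-QC, put $\gamma_t=\sum_{|T|=t}\operatorname{tr}[S_TQ_T]$. Then $\gamma_0=1$, and Eq. (4) gives

$$
\gamma_{t+1}=\sum_{|T|=t}\sum_{j\notin T}\operatorname{tr}\big[(\operatorname{tr}_{O_j}S_{T\cup j})\,Q_{T,j}\big]
\le\sum_{|T|=t}\operatorname{tr}\Big[S_T\sum_{j\notin T}\operatorname{tr}_{I_j}Q_{T,j}\Big]=\gamma_t .
$$

Thus $\operatorname{tr}[S_{\mathcal N}W']\le1$ for every QC-QC $W'$.

On the other hand, each of the $n!$ complete lists in Eq. (B2) contributes $\kappa^n$ to $\operatorname{tr}[S_{\mathcal N}W]$, and all other contributions are non-negative. Hence $pW\le W'$ implies $p\,n!\,\kappa^n\le1$. ∎

## Appendix C: Proof of Theorem 8

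The proof uses the following duality theorem of Gutoski and Watrous [16]. Let $R\ge0$, and suppose that $\operatorname{tr}[RW']\le c$ for all ordered processes $W'$ with a given order $\sigma$. Then $R\le c\,\Theta_n$, where the matrices $\Theta_t\ge0$ on $L_{\sigma_1}\otimes\dots\otimes L_{\sigma_t}$ satisfy

$$
\Theta_0=1,\qquad\operatorname{tr}_{O_{\sigma_t}}\Theta_t=\Theta_{t-1}\otimes\mathbb 1^{I_{\sigma_t}}. \tag{C1}
$$

Every such $\Theta_n$ has $\operatorname{tr}[\Theta_nW']=1$ for all $W'$ with order $\sigma$.

Suppose now that $R_r\ge0$ has expectation at most $c_r$ on all ordered processes of sector $r$. Conditions (C1) are preserved by tensor products over sectors. Hence $\bigotimes_rR_r$ has expectation at most $\prod_rc_r$ on every ordered process of the full laboratories. By Eq. (12),

$$
\operatorname{tr}\Big[W\bigotimes_rR_r\Big]\le(n!)^2\prod_rc_r . \tag{C2}
$$

For each sector, choose a test $(S_r,\bar S_r)$ attaining $\varepsilon_r=\varepsilon(W_r)\ge0$. Let $v_r\in[0,1]$ be the largest value of $\operatorname{tr}[S_rW']$ over ordered $W'$.

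Apply all the tests to $W$, and let $b_r\in\{0,1\}$ indicate the outcome $S_r$. The joint probabilities are non-negative. They sum to one because $\bigotimes_r(S_r+\bar S_r)$ is an affine combination of products of local channels. Since the sectors are mutually non-signalling,

$$
\mathbb E\,b_r=\operatorname{tr}[S_rW_r]=v_r+\varepsilon_r .
$$

For $\theta_r\ge0$, take $R_r=e^{\theta_r}S_r+\bar S_r$. On ordered processes its expectation is at most

$$
1+(e^{\theta_r}-1)v_r\le e^{\theta_rv_r+\theta_r^2/8},
$$

by Hoeffding's lemma. Jensen's inequality and Eq. (C2) now give

$$
\exp\sum_r\theta_r(v_r+\varepsilon_r)\le\mathbb E\exp\sum_r\theta_rb_r
=\operatorname{tr}\Big[W\bigotimes_rR_r\Big]
\le(n!)^2\exp\sum_r\Big(\theta_rv_r+\frac{\theta_r^2}8\Big).
$$

Choosing $\theta_r=4\varepsilon_r$ and taking logarithms yields $2\sum_r\varepsilon_r^2\le2\ln n!$. ∎

## References

[1] F. Costa and S. Shrapnel, "Quantum causal modelling", New J. Phys. **18**, 063032 (2016), arXiv:1512.07106.

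[2] O. Oreshkov, F. Costa and Č. Brukner, Nat. Commun. **3**, 1092 (2012).

[3] G. Chiribella, G. M. D'Ariano, P. Perinotti and B. Valiron, Phys. Rev. A **88**, 022318 (2013).

[4] T. Colnaghi, G. M. D'Ariano, S. Facchini and P. Perinotti, Phys. Lett. A **376**, 2940 (2012).

[5] M. Araújo, C. Branciard, F. Costa, A. Feix, C. Giarmatzi and Č. Brukner, New J. Phys. **17**, 102001 (2015).

[6] O. Oreshkov and C. Giarmatzi, New J. Phys. **18**, 093020 (2016).

[7] J. Wechs, H. Dourdent, A. A. Abbott and C. Branciard, PRX Quantum **2**, 030335 (2021).

[8] J. Barrett, R. Lorenz and O. Oreshkov, Nat. Commun. **12**, 885 (2021).

[9] W. Yokojima, M. T. Quintino, A. Soeda and M. Murao, Quantum **5**, 441 (2021).

[10] F. Costa, Quantum **6**, 663 (2022).

[11] R. Mothe, A. A. Abbott and C. Branciard, arXiv:2507.07992.

[12] M. Araújo, P. A. Guérin and Ä. Baumeler, Phys. Rev. A **96**, 052315 (2017).

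[13] R. Silva, Y. Guryanova, A. J. Short, P. Skrzypczyk, N. Brunner and S. Popescu, New J. Phys. **19**, 103022 (2017).

[14] S. Milz, F. A. Pollock, T. P. Le, G. Chiribella and K. Modi, New J. Phys. **20**, 033033 (2018).

[15] Ä. Baumeler and S. Wolf, New J. Phys. **18**, 013036 (2016).

[16] G. Gutoski and J. Watrous, "Toward a general theory of quantum games", Proc. 39th ACM STOC, 565 (2007).

[17] G. Chiribella, G. M. D'Ariano and P. Perinotti, Phys. Rev. A **80**, 022339 (2009).

[18] D. Holden and Y. Kalai, arXiv:1910.02590.

[19] G. Pisier and D. Shlyakhtenko, Invent. Math. **150**, 185 (2002); U. Haagerup and M. Musat, Invent. Math. **174**, 139 (2008).

[20] Z. Liu and G. Chiribella, Nat. Commun. **16**, 3314 (2025).

[21] D. Jia and N. Sakharwade, Phys. Rev. A **97**, 032110 (2018); P. A. Guérin, M. Krumm, C. Budroni and Č. Brukner, New J. Phys. **21**, 012001 (2019).

[22] F. Costa, J. Barrett and S. Shrapnel, Quantum **9**, 1628 (2025).

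[23] V. Kushwaha, N. Loizeau, A. Grinbaum and O. Friedrich, arXiv:2607.15345.

[24] M. Junge, C. Palazuelos, D. Pérez-García, I. Villanueva and M. M. Wolf, Commun. Math. Phys. **300**, 715 (2010).

[25] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[26] R. G. Douglas, Proc. Amer. Math. Soc. **17**, 413 (1966).

[27] S. Ishizaka and T. Hiroshima, Phys. Rev. Lett. **101**, 240501 (2008).
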